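\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence Radius and Spectral Separation\\
for SVD Perturbation Series at Arbitrary Signal Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The singular projectors of a noisy \(m\times\tau\) matrix have Taylor series
in the noise level. We find the high-dimensional limit of their convergence
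radius without restricting the rank of the signal. We assume i.i.d.\ noise
entries with a finite moment of order above four, \(m/\tau\to c\in(0,1)\), and
a bounded normalized signal with a limiting spectrum. The projector may be that
of the left null space or of the singular values below any other gap, provided
that the gap stays open and its endpoints satisfy a regularity condition. The
radius then converges in probability to an explicit number \(\sigma_*\), which
is also the first real noise level at which the gap closes. In the limit,
therefore, no complex exceptional point stops the series before the real phase
transition does. Below \(\sigma_*\) the truncation error decays geometrically
with dimension-free constants. If the noise has a density, the empirical and
generalization risk series have the same limiting radius. For the null space of
a fixed-rank signal, \(\sigma_*\) is the BBP threshold. It is strictly smaller
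when the signal has equal singular values and rank proportional to \(m\). The
results on projectors also hold for a symmetric matrix perturbed by a Wigner
matrix.
\end{abstract}

\section{Contributions}

Li, Cohen and Puzis \cite{lcp} expand the SVD null-space estimator to all
orders. They identify its convergence radius with the nearest complex
exceptional point joining a retained eigenvalue to a discarded one, and they
raise the question of whether this radius approaches the BBP threshold as the
dimensions grow. Two things have to be decided: which real threshold matters
when the signal has large rank, and whether some complex exceptional point lies
closer to the origin than that threshold. We decide both for i.i.d.\ noise with
more than four moments.
\begin{enumerate}
\item We prove a dimension-free geometric bound on all Taylor coefficients of
the projector (Theorem~\ref{thm:lower}). It holds with high probability for
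every bounded normalized signal and every gap of fixed width, when \(m\le\tau\)
are comparable.

\item We prove that the radius given by this bound is asymptotically exact
(Theorem~\ref{thm:main}). This needs \(m/\tau\to c\in(0,1)\), a limiting signal
spectrum, and a condition on the endpoints of the gap. The limit \(\sigma_*\)
is given by the one-dimensional minimization \eqref{eq:sigma}. It is the first
real noise level at which the gap closes, and exceptional points reach the real
axis there.

\item Under the same assumptions, and for noise with a density, the series of
the two scalar risks of \cite{lcp} have limiting radius \(\sigma_*\)
(Corollary~\ref{cor:risk}). This is so even though the normalized empirical
risk of the null space converges to a polynomial of degree four.

\item Theorems~\ref{thm:lower} and~\ref{thm:main} carry over, under the
corresponding assumptions, to the Rayleigh--Schr\"odinger series of a symmetric
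matrix with a Wigner perturbation (Theorem~\ref{thm:sym}).
\end{enumerate}

\section{Problem setting}

Let \(Z\in\R^{m\times\tau}\) be deterministic, with \(m\le\tau\). Let
\(\cE\in\R^{m\times\tau}\) have i.i.d.\ entries from a fixed law with mean
zero, variance one, and a finite moment of order \(4+\delta\) for some
\(\delta>0\). A random signal \(Z=HX\) independent of \(\cE\) is covered by
conditioning on \(X\). For \(s\in\C\), put
\begin{equation}
 M=\frac{Z}{\sqrt\tau},\qquad N=\frac{\cE}{\sqrt\tau},\qquad
 A(s)=(M+sN)(M+sN)^T.
\end{equation}
The transpose is not conjugated. For real \(\sigma\), let
\(\lambda_1(\sigma)\le\dots\le\lambda_m(\sigma)\) be the eigenvalues of
\(A(\sigma)\). Write \(x_i=\lambda_i(0)\) and
\(\mu_m=m^{-1}\sum_i\delta_{x_i}\). The symbol \(\|\cdot\|\) denotes the
operator norm.

If \(x_q<x_{q+1}\), the projector onto the \(q\) smallest left singular vectors
of \(Z+\sigma\cE\) extends analytically to small complex \(s\)
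\cite{kato}:
\begin{equation}
 P_q(s)=\sum_{k\ge0}s^kP_{q,k}.
\end{equation}
Let \(\rho_q\) be the convergence radius of this series, and call the
corresponding \(q\) eigenvalue sheets \emph{retained}. The choice
\(q=m-\operatorname{rank}Z\) gives the null-space estimator. In general
\(I-P_q\) projects onto a leading principal subspace. We set \(P_0=0\) and
\(P_m=I\).

For \(c\in(0,1]\), a compactly supported probability measure \(\mu\) on
\([0,\infty)\), and \(w\in\C\setminus\supp\mu\), define
\begin{equation}
 V_k(w)=c\int\frac{x^k\,d\mu(x)}{|w-x|^2},\qquad
 F_\pm(w)=V_1(w)\pm\sqrt{V_0(w)\bigl(|w|^2V_0(w)+1-c\bigr)},
 \label{eq:F}
\end{equation}
and write \(F=F_+\). A superscript \((m)\), on these and later functions,
means that \((c,\mu)=(m/\tau,\mu_m)\).

\begin{assumption}[Limiting spectrum and gap]
\label{as:limit}
As \(m\to\infty\), \(m/\tau\to c\in(0,1)\), \(x_m\) stays bounded,
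\(\mu_m\to\mu\) weakly, and \(q=q(m)\) satisfies \(x_q\to a\) and
\(x_{q+1}\to b\), with \(a<b\).
\end{assumption}

The threshold of the gap \((a,b)\) is
\begin{equation}
 \boxed{\sigma_*=\Bigl(\inf_{a<r<b}F(r)\Bigr)^{-1/2}.}
 \label{eq:sigma}
\end{equation}
Call an endpoint \(e\in\{a,b\}\) a \emph{spike} if \(e\notin\supp\mu\) and, for
some \(\eta>0\), the eigenvalues \(x_i\) in \([e-\eta,e+\eta]\) converge
uniformly to \(e\). Their number may grow with \(m\).

\begin{assumption}[Regular endpoints]
\label{as:edge}
The infimum in \eqref{eq:sigma} is attained at a point \(r_*\) that either lies
in \((a,b)\) or is a spike.
\end{assumption}

This holds whenever each endpoint \(e\) is a spike or satisfies
\(\int(x-e)^{-2}d\mu(x)=\infty\), because in the second case \(F\to\infty\) at
\(e\). Atoms and square-root edges of \(\mu\) are of the second kind.

\section{A contour that moves with the noise}

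A fixed contour eventually meets the spectrum of \(A(s)\). We use instead the
image of a circle under the map \(z_s\), where
\begin{equation}
 g(w)=\int\frac{d\mu(x)}{w-x},\qquad
 u_s=1+cs^2g,\qquad
 \boxed{z_s(w)=w\,u_s(w)^2+(1-c)s^2u_s(w).}
 \label{eq:z}
\end{equation}
For real \(s\) this map is standard in the theory of information-plus-noise
matrices \cite{ds2,vlm}.

\begin{prop}[Geometry of the map]
\label{prop:geometry}
Let \(w,w'\notin\supp\mu\), and put
\(J_k=c\int x^k(w-x)^{-1}(w'-x)^{-1}d\mu(x)\). Then
\begin{equation}
 z_s(w)-z_s(w')=(w-w')
 \Bigl[(1-s^2J_1)^2-s^4J_0\,(ww'J_0+1-c)\Bigr].
 \label{eq:two-point}
\end{equation}
In particular, for real \(w\),
\begin{equation}
 z_s'(w)=\bigl(1-s^2F(w)\bigr)\bigl(1-s^2F_-(w)\bigr).
 \label{eq:derivative}
\end{equation}
Moreover, the following hold for every \(r>0\) outside \(\supp\mu\).
\begin{enumerate}
\item[(a)] \(c|g(w)|\le F(w)\), with strict inequality if \(c<1\). If
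\(|w|=r\), then \(F(w)\le F(r)\).
\item[(b)] If \(\mu\ne\delta_0\) and \(|s|^2F(r)\le1\), the bracket in
\eqref{eq:two-point} is nonzero for all distinct \(w,w'\) of modulus \(r\).
\item[(c)] If \(\mu\ne\delta_0\) and \(F'(r)=0\), then \(F''(r)>0\).
\end{enumerate}
\end{prop}

\begin{proof}
We have \(cg(w)=w'J_0-J_1\) and \(cg(w')=wJ_0-J_1\). Substitution in
\eqref{eq:z} gives \eqref{eq:two-point}, and letting \(w'\to w\in\R\) gives
\eqref{eq:derivative}.

Since \(|w-x|\le|w|+x\), we have \(c|g|\le V_1+|w|V_0\le F\), and the last
inequality is strict if \(c<1\). If \(|w|=r\), then \(|w-x|\ge|r-x|\). This
proves (a).

The inequality \(|w-x|\ge|r-x|\) is strict when \(x>0\) and \(w\ne r\). Under
the hypotheses of (b), therefore, \(|J_0|\le V_0(r)\) and \(|J_1|<V_1(r)\).
Hence
\[
 |s|^2\Bigl(|J_1|+|J_0(ww'J_0+1-c)|^{1/2}\Bigr)<1,
\]
and the bracket cannot vanish.

For (c), put \(y=\log r\). The second derivative of \(\log(r-x)^{-2}\) in \(y\)
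is \(2xr/(r-x)^2\ge0\). Log-convexity is preserved by positive mixtures and
geometric means, so the square root in \eqref{eq:F} is convex in \(y\). The
term \(V_1\) has strictly positive second derivative in \(y\), because \(\mu\)
charges \((0,\infty)\). Thus \(d^2F/dy^2>0\), which gives (c).
\end{proof}

\section{Convergence below the threshold}

\subsection{A resolvent bound at complex noise}

The matrix \(A(s)\) is not normal for complex \(s\). The next result shows that
its resolvent at \(z_s(w)\) is nevertheless bounded, under a condition that
does not involve the phase of \(s\).

\begin{prop}[Phase-independent resolvent bound]
\label{prop:resolvent}
Fix \(K>1\), and suppose that \(K^{-1}\le m/\tau\le1\) and \(x_m\le K\). Call
\((s,w)\in\C^2\) \emph{admissible} if
\begin{equation}
 K^{-1}\le|w|\le K,\qquad \min_i|w-x_i|\ge K^{-1},\qquad
 |s|^2F^{(m)}(w)\le1-K^{-1}.
 \label{eq:admissible}
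\end{equation}
There is a constant \(C=C(K)\) such that, with probability tending to one
uniformly in \(Z\), we have \(\|N\|\le3\) and
\begin{equation}
 \bigl\|\bigl(z^{(m)}_s(w)-A(s)\bigr)^{-1}\bigr\|\le C
 \qquad\text{for all admissible }(s,w).
 \label{eq:resolvent}
\end{equation}
\end{prop}

We use the following result of Brailovskaya and van Handel \cite{bvh}, which
builds on \cite{bbvh}. Let \(X=X_0+\sum_\alpha\xi_\alpha X_\alpha\), where the
\(X_0,X_\alpha\) are deterministic Hermitian \(d\times d\) matrices and the
\(\xi_\alpha\) are independent real variables with mean zero and variance one.
Suppose that \(\|\xi_\alpha X_\alpha\|\le L\) almost surely, and put
\[
 \varsigma^2=\Bigl\|\sum_\alpha X_\alpha^2\Bigr\|,\qquad
 v^2=\sup_{\|T\|_F\le1}\sum_\alpha|\tr X_\alpha T|^2 .
\]
Let \(X_{\rm free}=X_0\otimes1+\sum_\alpha X_\alpha\otimes
(\ell_\alpha+\ell_\alpha^*)\), where the \(\ell_\alpha\) are the creation
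operators on full Fock space, so that
\(\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}\). Then, for every \(t\ge0\),
with probability at least \(1-2de^{-t}\), each eigenvalue of \(X\) lies within
\begin{equation}
 C_0\Bigl(\sqrt{v\varsigma}\,(\log d)^{3/4}+v\,t^{1/2}
   +L^{1/3}\varsigma^{2/3}t^{2/3}+Lt\Bigr)
 \label{eq:bvh}
\end{equation}
of the spectrum of \(X_{\rm free}\). The constant \(C_0\) is universal.

\begin{proof}[Proof of Proposition~\ref{prop:resolvent}]
We omit the superscript \((m)\). Constants depend only on \(K\). On the
admissible set, \(V_0\) and \(F\) lie between positive constants, so \(s\) is
bounded. Also \(|u_s|\ge K^{-1}\) by Proposition~\ref{prop:geometry}(a).

\emph{Linearization.} Choose \(\omega\) with \(\omega^2=w\), and let
\[
 \mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
 \mathbf N=\begin{pmatrix}0&N\\N^T&0\end{pmatrix}
   =\sum_\alpha\cE_\alpha D_\alpha,
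\]
where \(D_\alpha=\tau^{-1/2}(e_ie_{m+j}^T+e_{m+j}e_i^T)\) for
\(\alpha=(i,j)\). The clean resolvent
\begin{equation}
 G=(\omega-\mathbf M)^{-1}=
 \begin{pmatrix}
  \omega(w-MM^T)^{-1}&(w-MM^T)^{-1}M\\
  M^T(w-MM^T)^{-1}&\omega(w-M^TM)^{-1}
 \end{pmatrix}
 \label{eq:G}
\end{equation}
satisfies \(\|G\|\le C\). For a block matrix \(T\), define
\[
 \cS[T]=\sum_\alpha D_\alpha TD_\alpha,\qquad
 \cS_0[T]=\tau^{-1}\diag\bigl((\tr T_{22})I_m,\ (\tr T_{11})I_\tau\bigr).
\]
The difference \(\cS[T]-\cS_0[T]\) has zero diagonal blocks and off-diagonal
blocks \(T_{21}^T/\tau\) and \(T_{12}^T/\tau\). Its norm is therefore at most
\(\|T\|/\tau\). By \eqref{eq:G},
\[
 \mathbf L:=G^{-1}+s^2\cS_0[G]-s\mathbf N=
 \begin{pmatrix}
  \dfrac{z_s}{\omega u_s}I_m&-(M+sN)\\[2mm]
  -(M+sN)^T&\omega u_sI_\tau
 \end{pmatrix}.
\]
If \(\mathbf L\) is invertible, the upper left block of its inverse is
\(\omega u_s(z_s-A(s))^{-1}\). It thus suffices to bound
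\(\|\mathbf L^{-1}\|\).

\emph{The free model.} Put \(\ell=\sum_\alpha D_\alpha\otimes\ell_\alpha\), and
identify a matrix \(T\) with \(T\otimes1\). Then \(\ell^*T\ell=\cS[T]\). Let
\(\mathbf L_{\rm free}\) be \(\mathbf L\) with \(\mathbf N\) replaced by
\(\ell+\ell^*\). We use the factorization of Haagerup and Lehner
\cite{haagerup,lehner}:
\begin{equation}
 (1-s\ell^*G)\,G^{-1}\,(1-sG\ell)=G^{-1}+s^2\cS[G]-s(\ell+\ell^*).
 \label{eq:factor}
\end{equation}
The right side differs from \(\mathbf L_{\rm free}\) by \(O(1/\tau)\) in norm.

To invert the outer factors, set \(\widetilde V_0=V_0+(1-c)/|w|^2\), so that
\(F=V_1+|w|(V_0\widetilde V_0)^{1/2}\). By \eqref{eq:G},
\[
 \frac{\|G_{11}\|_F^2}{\tau}=|w|V_0,\qquad
 \frac{\|G_{22}\|_F^2}{\tau}=|w|\widetilde V_0,\qquad
 \frac{\|G_{12}\|_F^2}{\tau}=\frac{\|G_{21}\|_F^2}{\tau}=V_1.
\]
Hence \(\Delta=\diag(\widetilde V_0^{1/2}I_m,\ V_0^{1/2}I_\tau)\) satisfies
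\[
 \cS_0[G^*\Delta G]=\cS_0[G\Delta G^*]=F(w)\,\Delta .
\]
Both \(\Delta\) and \(\Delta^{-1}\) are bounded, and so
\[
 \|\Delta^{1/2}G\ell\,\Delta^{-1/2}\|^2
 =\|\Delta^{-1/2}\cS[G^*\Delta G]\Delta^{-1/2}\|\le F(w)+C/\tau .
\]
The same bound holds with \(G^*\) in place of \(G\). For large \(m\), the last
condition in \eqref{eq:admissible} and a Neumann series now bound the inverses
of \(1-sG\ell\) and of \(1-s\ell^*G=(1-\bar sG^*\ell)^*\). By
\eqref{eq:factor}, \(\|\mathbf L_{\rm free}^{-1}\|\le C\).

\emph{Return to the random matrix.} Suppose first that the entries of \(\cE\)
are bounded by a constant times \(m^{1/2-\delta'}\), where
\(\delta'=\delta/(16+4\delta)\). Apply \eqref{eq:bvh} with \(t=3\log d\) to
\[
 X=\begin{pmatrix}0&\mathbf L\\ \mathbf L^*&0\end{pmatrix}.
\]
Here \(\varsigma=|s|\) and \(L=O(m^{-\delta'})\). The coefficient matrices have
disjoint supports, so \(v=O(m^{-1/2})\). Thus \eqref{eq:bvh} tends to zero. The
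spectrum of \(X_{\rm free}\) avoids a fixed interval around zero, and therefore
\(\|\mathbf L^{-1}\|\le C\) with probability tending to one. Applied to
\(\mathbf N\), the same result gives \(\|N\|\le2\|\ell\|+o(1)=2+o(1)\). When
\(\|N\|\le3\), the matrix \(\mathbf L\) is Lipschitz in \((s,\omega)\) on the
admissible set. A net of bounded cardinality therefore gives the bound at all
admissible points simultaneously.

For general noise, truncate the entries at \(m^{1/2-\delta'}\). The probability
that any entry changes is \(O(m^{-\delta/4})\). The truncated entries have mean
\(O(m^{-3/2})\) and variance \(1+o(1)\). Centering and rescaling them changes
\(N\) by \(o(1)\) in norm, which preserves the bounds just proved.
\end{proof}

For real admissible \((\sigma,w)\), the point \(z_{\sigma'}^{(m)}(w)\) is real
and is not an eigenvalue of \(A(\sigma')\) for any \(\sigma'\) between \(0\)
and \(\sigma\). No eigenvalue branch crosses it, and hence
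\begin{equation}
 \#\{i:\lambda_i(\sigma)<z^{(m)}_\sigma(w)\}=\#\{i:x_i<w\}.
 \label{eq:count}
\end{equation}

\subsection{Dimension-free truncation error}

\begin{theorem}[Convergence for every bounded signal]
\label{thm:lower}
Assume the hypotheses of Proposition~\ref{prop:resolvent}, and work on its
event. Let \(r\in[K^{-1},K]\) satisfy \(\min_i|r-x_i|\ge K^{-1}\). Let \(q\) be
the number of \(x_i\) below \(r\), and put \(R^2=(1-K^{-1})/F^{(m)}(r)\). Then
\(P_q\) is analytic for \(|s|\le R\), and
\begin{equation}
 \boxed{\|P_{q,k}\|\le C'R^{-k}\qquad\text{for all }k\ge0,}
 \label{eq:coefficients}
\end{equation}
where \(C'\) depends only on \(K\). For \(0\le\sigma<R\), the truncation at
order \(k\) differs from the exact SVD projector by at most
\(C'(\sigma/R)^{k+1}/(1-\sigma/R)\).
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:geometry}(a), every pair with \(|s|\le R\) and
\(|w|=r\) is admissible. The function
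\[
 s\longmapsto\frac1{2\pi\ii}\oint_{|w|=r}
 \bigl(z_s^{(m)}(w)-A(s)\bigr)^{-1}(z_s^{(m)})'(w)\,dw
\]
is therefore analytic and bounded by a constant for \(|s|\le R\). For small
\(s\) the image contour is close to the circle, so this integral is the Riesz
projector \(P_q(s)\). Cauchy's estimate gives \eqref{eq:coefficients}. By
\eqref{eq:count}, the SVD projector is real analytic on \([0,R]\), so it equals
\(P_q\) there. Summing the tail of the series gives the last claim.
\end{proof}

\section{Divergence above the threshold}

Outside the disk of Theorem~\ref{thm:lower} we have no bound on \(P_q(s)\),
even where it is analytic. Power sums of the retained eigenvalues, however, are
always bounded. We will show that their analytic continuation past \(\sigma_*\)
is incompatible with the spectrum of a real symmetric matrix.

\subsection{The retained cluster at small noise}

For \(r>0\) in \([a,b]\setminus\supp\mu\), put \(h_\sigma=g/u_\sigma\) and
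\begin{equation}
 \Theta_k(\sigma)=\frac1{2\pi\ii}\oint_{|w|=r}
   z_\sigma(w)^k\,h_\sigma(w)\,z_\sigma'(w)\,dw .
 \label{eq:Theta}
\end{equation}

\begin{prop}[Moments of the retained cluster]
\label{prop:moments}
Under Assumption~\ref{as:limit}, for every sufficiently small \(\sigma>0\) and
every \(k\ge0\),
\(m^{-1}\tr\bigl(A(\sigma)^kP_q(\sigma)\bigr)\to\Theta_k(\sigma)\) in
probability.
\end{prop}

\begin{proof}
By the theorem of Dozier and Silverstein \cite{ds1}, the eigenvalue
distribution of \(A(\sigma)\) converges to a deterministic law \(\mu_\sigma\).
Its transform \(g_\sigma(z)=\int(z-\lambda)^{-1}d\mu_\sigma(\lambda)\)
satisfies
\[
 g_\sigma(z)=\beta\,g\bigl(z\beta^2-(1-c)\sigma^2\beta\bigr),\qquad
 \beta=1-c\sigma^2g_\sigma(z).
\]
Let \(w\) be the argument of \(g\). Then \(\beta=1/u_\sigma(w)\) and
\(z=z_\sigma(w)\). Hence \(g_\sigma(z_\sigma(w))=h_\sigma(w)\) for large \(w\).

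When \(\|N\|\le3\), Weyl's inequality gives
\(|\lambda_i(\sigma)-x_i|\le C\sigma\). The retained eigenvalues therefore
contribute the part of \(\mu_\sigma\) within \(C\sigma\) of
\(\supp\mu\cap[0,a]\). The rest of \(\mu_\sigma\) lies within \(C\sigma\) of
\(\supp\mu\cap[b,\infty)\).

Let \(d_0\) be the distance from \(r\) to \(\supp\mu\). The set of points
farther than \(d_0/2\) from \(\supp\mu\) is connected and contains the circle
\(|w|=r\). On this set \(z_\sigma(w)=w+O(\sigma^2)\) uniformly. For small
\(\sigma\), the identity \(g_\sigma\circ z_\sigma=h_\sigma\) thus extends to
the circle. The image of the circle winds once around the first part of
\(\mu_\sigma\) and does not wind around the second. Cauchy's formula gives
\eqref{eq:Theta}.
\end{proof}

\subsection{A barrier on the real axis}

Say that the retained cluster is \emph{unbranched} on a connected open set
\(\cD\ni0\) if every trace \(\tr(A(s)^kP_q(s))\) continues to a single-valued
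analytic function on \(\cD\).

The eigenvalues of \(A(s)\) are branches of an algebraic function. They are
locally bounded and can be continued along every path that avoids a finite set.
At each \(s\in\cD\), the continued traces are therefore the power sums of one
family of \(q\) eigenvalues of \(A(s)\).

\begin{prop}[No continuation past the threshold]
\label{prop:barrier}
Under Assumptions~\ref{as:limit} and~\ref{as:edge}, let \(\cD\) be a fixed
connected open set containing \([0,\sigma_1]\), where \(\sigma_1>\sigma_*\).
The probability that the retained cluster is unbranched on \(\cD\) tends to
zero.
\end{prop}

\begin{proof}
Suppose not. By a diagonal argument we can choose increasing dimensions, and
one realization in each, such that:
\begin{itemize}
\item the cluster is unbranched on \(\cD\);
\item for every large \(K\), the conclusion of Proposition~\ref{prop:resolvent}
holds eventually;
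\item if \(r_*>0\), the convergence in Proposition~\ref{prop:moments} holds,
with \(r=r_*\), for all \(k\) and all small rational \(\sigma\).
\end{itemize}
The rest of the argument is deterministic. We may take \(\sigma_1\) as close to
\(\sigma_*\) as needed, and replace \(\cD\) by a thin convex neighborhood of
\([0,\sigma_1]\). Then \(\|A(s)\|\le C\) on \(\cD\). Since
\(r_*\notin\supp\mu\), the function \(F\) is real analytic near \(r_*\).

\medskip
\noindent\emph{Case 1: \(F'(r_*)=0\).}
Write \(r=r_*\), and let \(\gamma\) be the circle \(|w|=r\). We have
\(\mu\ne\delta_0\), since otherwise \(F(w)=\sqrt c/|w|\). We also have \(r>0\),
since \(F'(0)>0\) when \(0\notin\supp\mu\).

By Proposition~\ref{prop:geometry}(a), \(u_\sigma\) has no zero on \(\gamma\)
for \(0\le\sigma\le\sigma_1\), if \(\sigma_1\) is close to \(\sigma_*\). Thus
\(\Theta_k\) is real analytic on \([0,\sigma_1]\). The normalized traces are
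bounded by \(C^k\) on \(\cD\). By Vitali's theorem they converge to
\(\Theta_k(\sigma)\) for every \(\sigma\in[0,\sigma_1]\). At real \(\sigma\)
the eigenvalues are real. Hence the \(\Theta_k(\sigma)\) are the moments of a
positive measure \(\Lambda_\sigma\), compactly supported in \(\R\), of mass at
most one. Summing a geometric series gives, for large \(\zeta\),
\begin{equation}
 S_\sigma(\zeta):=\int\frac{d\Lambda_\sigma(\lambda)}{\zeta-\lambda}
 =\frac1{2\pi\ii}\oint_\gamma
  \frac{h_\sigma(w)z_\sigma'(w)}{\zeta-z_\sigma(w)}\,dw .
 \label{eq:S}
\end{equation}
By Stieltjes inversion, \(\Lambda_\sigma\) has no mass on an open interval
across which \(S_\sigma\) extends analytically. We use this to bound
\(\supp\Lambda_\sigma\) from above.

Put \(z_*=z_{\sigma_*}(r)\). By Proposition~\ref{prop:geometry}(b),
\(z_{\sigma_*}\) is injective on \(\gamma\). It commutes with complex
conjugation, so it is real there only at \(\pm r\). For \((w,w')=(r,-r)\), the
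bracket in \eqref{eq:two-point} is real and nonzero for \(0\le s\le\sigma_*\),
and it equals one at \(s=0\). Hence \(z_{\sigma_*}(-r)<z_*\). Consequently
\begin{equation}
 w\in\gamma\ \text{ and }\ z_{\sigma_*}(w)\in[z_*,\infty)
 \quad\Longrightarrow\quad w=r .
 \label{eq:halfline}
\end{equation}
Since \(F_-(r)<F(r)=\sigma_*^{-2}\), equation \eqref{eq:derivative} and
Proposition~\ref{prop:geometry}(c) give
\begin{equation}
 z_{\sigma_*}(w)=z_*-\kappa(w-r)^3+O(|w-r|^4),\qquad\kappa>0 .
 \label{eq:cubic}
\end{equation}

Choose a small closed disk \(U\) centered at \(r\) that misses \(\supp\mu\) and
the origin. We require that \(u_{\sigma_*}\ne0\) on \(U\), that
\(z_{\sigma_*}\ne z_*\) on \(U\setminus\{r\}\), and that
\(F_-<\sigma_*^{-2}\le F\) on its real diameter. Let \(U_0=U\cap\{|w|<r\}\),
and let \(S^0_\sigma\) be the integral in \eqref{eq:S} taken over the indented
contour \(\gamma-\partial U_0\). By \eqref{eq:halfline}, \(z_{\sigma_*}\) omits
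the value \(z_*\) on that contour. We can therefore fix \(\epsilon>0\) so small
that the following hold.
\begin{enumerate}
\item[(i)] \(S^0_\sigma\) is analytic and uniformly bounded on
\(|\zeta-z_*|<2\epsilon\), for \(\sigma\) near \(\sigma_*\).
\item[(ii)] The image of the real diameter of \(U\) under \(z_{\sigma_*}\)
contains \([z_*-2\epsilon,z_*+2\epsilon]\).
\item[(iii)] The equation \(z_{\sigma_*}(w)=z_*+\epsilon\) has exactly one root
in \(\overline{U_0}\). This root is real, simple, and interior to \(U_0\).
\end{enumerate}
To see (iii), note that by \eqref{eq:cubic} there are three roots in \(U\). One
is real and smaller than \(r\). The other two have \(\arg(w-r)\) close to
\(\pm\pi/3\), so they lie outside the circle.

Now let \(\sigma>\sigma_*\) be close to \(\sigma_*\). By \eqref{eq:halfline},
the curve \(z_\sigma(\gamma)\) misses \([z_*+\epsilon,\infty)\). Formula
\eqref{eq:S} therefore continues \(S_\sigma\) across this half-line. By
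\eqref{eq:derivative}, \(z_\sigma'<0\) on the whole diameter of \(U\). Its
inverse \(v_\sigma\) is thus analytic near \([z_*-\epsilon,z_*+\epsilon]\). For
\(\zeta\) near \(z_*+\epsilon\), property (iii) and the residue theorem give
\begin{equation}
 S_\sigma(\zeta)=S^0_\sigma(\zeta)-h_\sigma\bigl(v_\sigma(\zeta)\bigr).
 \label{eq:local}
\end{equation}
The right side continues \(S_\sigma\) across \([z_*-\epsilon,z_*+\epsilon]\).
It follows that \(\Lambda_\sigma\) has no mass in \((z_*-\epsilon,\infty)\).

Let \(\sigma\downarrow\sigma_*\), and differentiate \eqref{eq:local} at
\(\zeta=z_\sigma(r)\), which tends to \(z_*\). The bound on the support gives
\(|S_\sigma'(\zeta)|\le4/\epsilon^2\), and \((S^0_\sigma)'(\zeta)\) is bounded
by (i). The derivative of the last term is
\[
 \frac{h_\sigma'(r)}{z_\sigma'(r)}
 =\frac{g'(r)}{u_\sigma(r)^2\,z_\sigma'(r)} .
\]
This is unbounded, because \(g'(r)<0\) and \(z_\sigma'(r)\to0\). We have a
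contradiction.

\medskip
\noindent\emph{Case 2: \(F'(r_*)\ne0\).}
Then \(r_*\) is a spike. Suppose first that \(r_*=b\), so that \(F'(b)<0\).
Shrink the constant \(\eta\) in the definition of a spike until
\([b-\eta,b+\eta]\) misses \(\supp\mu\) and \([0,a]\), and until \(F\) is
strictly decreasing and \(F_-<\sigma_*^{-2}\) on this interval. Let
\(\cJ=\{q+1,\dots,q'\}\) index the eigenvalues \(x_i\) in the interval. For
fixed \(w\ne b\) in its interior, \(F^{(m)}(w)\to F(w)\) and
\(z_s^{(m)}(w)\to z_s(w)\).

Apply Theorem~\ref{thm:lower} with \(r=b+\eta/2\). Since \(F(r)<F(b)\), the
projector \(P_{q'}\) is analytic and bounded on a fixed disk of radius greater
than \(\sigma_*\). We may assume that this disk contains \(\cD\). The function
\[
 \phi_m(s)=\frac{1}{|\cJ|}\tr\bigl(A(s)(P_{q'}(s)-P_q(s))\bigr)
\]
then continues analytically to \(\cD\). It is a mean of eigenvalues of
\(A(s)\), so it is bounded by \(C\).

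Let \(\sigma>0\) satisfy \(\sigma^2F(b-\eta)<1\). Apply \eqref{eq:count} at
\(w=b\pm\eta'\), and let \(\eta'\downarrow0\) after \(m\to\infty\). This gives
\begin{equation}
 \max_{i\in\cJ}|\lambda_i(\sigma)-z_\sigma(b)|\longrightarrow0 .
 \label{eq:spike-small}
\end{equation}
The function \(z_s(b)\) is a polynomial in \(s\). By Vitali's theorem,
\(\phi_m(s)\to z_s(b)\) throughout \(\cD\).

Now take \(\sigma\) slightly above \(\sigma_*\). There is a point
\(w_\sigma\in(b,b+\eta/2)\) with \(\sigma^2F(w_\sigma)=1\). By
\eqref{eq:derivative}, \(z_\sigma\) is strictly decreasing on
\([b,w_\sigma]\). A point \(w\) slightly to the right of \(w_\sigma\) therefore
satisfies both \(\sigma^2F(w)<1\) and \(z_\sigma(w)<z_\sigma(b)\). By
\eqref{eq:count},
\begin{equation}
 \limsup_{m\to\infty}\lambda_{q'}(\sigma)\le z_\sigma(w)<z_\sigma(b).
 \label{eq:spike-large}
\end{equation}
Along the real axis, \(\phi_m\) is the mean of the analytic branches that start
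at the \(x_i\) with \(i\in\cJ\). These branches do not cross the curve
\(\sigma'\mapsto z^{(m)}_{\sigma'}(w)\) for \(\sigma'\le\sigma\). Hence
\(\phi_m(\sigma)\le\lambda_{q'}(\sigma)\), and \eqref{eq:spike-large}
contradicts \(\phi_m(\sigma)\to z_\sigma(b)\).

If \(r_*=a\), then \(F'(a)>0\) and the argument is reflected. We have
\(\cJ=\{q'+1,\dots,q\}\), we use \(P_q-P_{q'}\), and we choose
\(w<w_\sigma<a\). In place of \eqref{eq:spike-large} we obtain
\(\liminf\lambda_{q'+1}(\sigma)>z_\sigma(a)\). When \(a=0\) we have \(q'=0\),
so Theorem~\ref{thm:lower} is not needed for \(P_{q'}\). The point \(w\) is
then negative, which \eqref{eq:derivative} and \eqref{eq:count} both allow.
\end{proof}

\subsection{The limiting radius}

\begin{theorem}[The radius is the separation threshold]
\label{thm:main}
Under Assumptions~\ref{as:limit} and~\ref{as:edge},
\begin{equation}
 \boxed{\rho_q\longrightarrow\sigma_*\quad\text{in probability}.}
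\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If \(\sigma_1<\sigma_*\), the real gap
\(\min_{0\le\sigma\le\sigma_1}(\lambda_{q+1}(\sigma)-\lambda_q(\sigma))\)
exceeds a positive constant with probability tending to one. If
\(\sigma_1>\sigma_*\), it tends to zero in probability.
\item[(b)] For every \(\epsilon>0\), with probability tending to one, a
retained sheet is exchanged with a discarded sheet at an exceptional point in
\(|s-\sigma_*|<\epsilon\).
\item[(c)] For every \(R>\sigma_*\) and \(C>0\), there is an order \(k_0\),
independent of \(m\), such that \(\max_{k\le k_0}R^k\|P_{q,k}\|>C\) with
probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
For each \(r\in(a,b)\) we have \(F^{(m)}(r)\to F(r)\). Take \(F(r)\) close to
its infimum and \(K\) large. Theorem~\ref{thm:lower} then gives
\(\rho_q>\sigma_*-\epsilon\) with probability tending to one. If
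\(\rho_q>\sigma_*+\epsilon\), the cluster is unbranched on the disk of that
radius. By Proposition~\ref{prop:barrier}, this has probability tending to
zero.

The first half of (a) follows from \eqref{eq:resolvent} and \eqref{eq:count} at
\(w=r\). For the second half, suppose that the gap is at least \(\epsilon\) on
\([0,\sigma_1]\) and that \(\|N\|\le3\). There is an \(\epsilon'>0\),
independent of \(m\), such that \(\|A(s)-A(\sigma)\|<\epsilon/2\) whenever
\(\sigma\in[0,\sigma_1]\) and \(|s-\sigma|<\epsilon'\). Riesz projectors then
continue \(P_q\) to the \(\epsilon'\)-neighborhood of \([0,\sigma_1]\).
Proposition~\ref{prop:barrier} excludes this.

For (b), take \(\epsilon<\sigma_*\) and let
\(\cD=\{|s|<\sigma_*-\epsilon/2\}\cup\{|s-\sigma_*|<\epsilon\}\). The cluster
is unbranched on the first disk with probability tending to one, and the two
disks have a connected intersection. If every loop in the second disk preserved
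the retained sheets, the cluster would be unbranched on \(\cD\). Again
Proposition~\ref{prop:barrier} applies.

Suppose that (c) fails. As in the proof of Proposition~\ref{prop:barrier}, we
can choose realizations in increasing dimensions such that the \(j\)-th one has
\(\|P_{q,k}\|\le CR^{-k}\) for all \(k\le j\). The truncations
\(Q_j(s)=\sum_{k\le j}s^kP_{q,k}\) are uniformly bounded on a disk \(\cD\) of
radius between \(\sigma_*\) and \(R\), and they are real symmetric for real
\(s\). By Theorem~\ref{thm:lower}, \(\|Q_j(s)-P_q(s)\|\to0\) for small \(s\).

In Case~1 of that proof, use the functions \(m^{-1}\tr(A(s)^kQ_j(s)^2)\). They
are bounded on \(\cD\) and tend to \(\Theta_k\) at small rational \(\sigma\).
At real \(\sigma\) they are the moments of a positive measure on the spectrum
of \(A(\sigma)\), whose mass tends to \(\Theta_0(\sigma)\le1\). Nothing else
was used in Case~1, so the same contradiction follows.

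In Case~2 with \(r_*=b\), shrink \(\cD\) so that \(P_{q'}\) is bounded on it,
and put \(\Pi=P_{q'}-Q_j\). The matrix functions
\[
 \Pi^2-\Pi,\qquad P_{q'}\Pi-\Pi,\qquad (A(s)-z_s(b))\Pi
\]
are bounded on \(\cD\). By \eqref{eq:spike-small} they tend to zero in norm at
small real \(s\). Vitali's theorem, applied to their matrix elements between
arbitrary unit vectors, shows that they tend to zero in norm locally uniformly
on \(\cD\). On the real axis \(\Pi\) is symmetric, continuous and nearly
idempotent, and \(\|\Pi(0)\|=1\). For \(\sigma\) slightly above \(\sigma_*\) it
therefore has a unit eigenvector \(y\) with eigenvalue \(1+o(1)\). Then
\[
 z_\sigma(b)+o(1)=y^TA(\sigma)y\le\lambda_{q'}(\sigma)+o(1),
\]
contrary to \eqref{eq:spike-large}. For \(r_*=a\), use \(\Pi=Q_j-P_{q'}\) and
replace \(P_{q'}\Pi\) by \((I-P_{q'})\Pi\).
\end{proof}

\begin{observation}[Scope of the result]
The agreement of the real and complex thresholds depends on the noise. For
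\(M=\diag(0,1)\) and the deterministic perturbation \(N=e_1e_2^T\), the
eigenvalues of \(A(s)\) are \(0\) and \(1+s^2\). The real gap never closes, yet
the projector has poles at \(s=\pm\ii\).

Assumption~\ref{as:edge} is used only for the upper bound on the radius, and we
do not know whether it can be removed. Theorem~\ref{thm:main} does not cover
\(c\ge1\), or the reduced nullities of \cite{lcp}, for which \(x_q=x_{q+1}\).
\end{observation}

\section{Radius of the two risk series}

In our normalization, the conditional empirical and generalization risks of
\cite{lcp} are
\[
 R_{\mathrm{emp},q}(s)=\tr\bigl(A(s)P_q(s)\bigr),\qquad
 R_{\mathrm{gen},q}(s)=qs^2+\tr\bigl(BP_q(s)\bigr),
\]
where \(B=HH^T\). A trace could in principle cancel a singularity of the
projector.

\begin{coro}[Limiting radius of the risks]
\label{cor:risk}
Under Assumptions~\ref{as:limit} and~\ref{as:edge}, suppose that the noise law
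has a density and that the deterministic matrix \(B\) is not a multiple of the
identity. Then the convergence radii of \(R_{\mathrm{emp},q}\) and
\(R_{\mathrm{gen},q}\) tend to \(\sigma_*\) in probability.
\end{coro}

\begin{proof}
Both radii are at least \(\rho_q\). By Proposition~\ref{prop:barrier}, it
suffices to show that, almost surely, the cluster is unbranched on every disk
about zero on which either risk is analytic.

Let \((\nu_i,y_i)\) be the eigenpairs of \(NN^T\). Almost surely, distinct
\(q\)-element index sets have distinct sums \(\sum\nu_i\) and distinct sums
\(\sum y_i^TBy_i\). For Gaussian noise, the first claim holds because the
eigenvalues have a joint density. For the second, the eigenvector matrix \(O\)
may be taken Haar distributed. The difference of two sums is \(\tr(DO^TBO)\),
with \(D\) diagonal and not scalar. This analytic function is nonconstant on
each component of the orthogonal group, as one sees by diagonalizing \(B\) in
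the two opposite orders. Its zero set is therefore null. Both claims pass to
any noise with a density by absolute continuity.

As \(s\to\infty\), \(s^{-2}A(s)\to NN^T\). Continuation to infinity thus shows
that distinct sets of \(q\) sheets define distinct germs of either risk. If a
risk is analytic on a disk, continuation around any loop in that disk returns
the same germ, and hence the same set of sheets. The cluster is then
unbranched on the disk.
\end{proof}

The limits of the individual coefficients need not reveal this radius.

\begin{prop}[Quartic limit of the empirical risk]
\label{prop:quartic}
Under Assumption~\ref{as:limit}, let \(q\) be the full nullity. Put
\(\alpha=1-\mu(\{0\})\) and \(\vartheta=\int_{x>0}x^{-1}d\mu(x)\). Then, in
probability and locally uniformly for \(|s|<\sigma_*\),
\begin{equation}
 \frac1mR_{\mathrm{emp},q}(s)\longrightarrow
 (1-\alpha)(1-c\alpha)\,s^2\,(1-c\vartheta s^2).
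\end{equation}
\end{prop}

\begin{proof}
By Theorem~\ref{thm:lower}, Proposition~\ref{prop:moments} and Vitali's
theorem, it suffices to compute \(\Theta_1(\sigma)\) for small \(\sigma>0\).
The function \(f=z_\sigma/u_\sigma=wu_\sigma+(1-c)\sigma^2\) is analytic for
\(|w|\le r\), with \(f(0)=(1-c\alpha)\sigma^2\) and
\(f'(0)=1-c\vartheta\sigma^2\). Since
\(c\sigma^2z_\sigma h_\sigma=z_\sigma-f\), integration by parts gives
\[
 \Theta_1(\sigma)=\frac1{2\pi\ii\,c\sigma^2}\oint_{|w|=r}z_\sigma f'\,dw .
\]
The only possible pole of \(z_\sigma=u_\sigma f\) is a simple one at zero, with
residue \(c\sigma^2(1-\alpha)f(0)\). Hence \(\Theta_1=(1-\alpha)f(0)f'(0)\).
\end{proof}

\section{Symmetric matrices}

Let \(A(s)=A_0+sW\), where \(A_0\) is a deterministic real symmetric
\(m\times m\) matrix with eigenvalues \(x_1\le\dots\le x_m\). Let \(W\) be real
symmetric, and let the entries of \(\sqrt m\,W\) on and above the diagonal be
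i.i.d.\ with the same moment assumptions as before. Define \(P_q\), \(\rho_q\),
\(\mu_m\) and \(g\) as before, and now put
\begin{equation}
 F(w)=\int\frac{d\mu(x)}{|w-x|^2},\qquad z_s(w)=w+s^2g(w).
 \label{eq:sym}
\end{equation}
In all hypotheses, omit the conditions on \(m/\tau\), bound \(\|A_0\|\) in
place of \(x_m\), and allow \(r\in[-K,K]\).

\begin{theorem}[Rayleigh--Schr\"odinger series with a Wigner perturbation]
\label{thm:sym}
With these changes, Theorems~\ref{thm:lower} and~\ref{thm:main} hold for
\(A_0+sW\). In particular, under Assumptions~\ref{as:limit}
and~\ref{as:edge},
\begin{equation}
 \boxed{\rho_q^{-2}\longrightarrow
 \inf_{a<r<b}\int\frac{d\mu(x)}{(r-x)^2}\quad\text{in probability}.}
\end{equation}
\end{theorem}

\begin{proof}
The rectangular model entered through Propositions~\ref{prop:geometry},
\ref{prop:resolvent} and~\ref{prop:moments}. We give their replacements, with
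\(u_s=1\), \(F_-=0\) and \(h_\sigma=g\).

Replace the circle by the rectangle with vertices \(r\pm5K\ii\) and
\(-5K\pm5K\ii\), where \(K\) bounds \(\|A_0\|\) and \(|r|\). On this rectangle
\(F(w)<F(r)\) for \(w\ne r\). The bracket in \eqref{eq:two-point} becomes
\(1-s^2\int(w-x)^{-1}(w'-x)^{-1}d\mu(x)\). By the Cauchy--Schwarz inequality,
it is nonzero for distinct points of the rectangle when \(|s|^2F(r)\le1\). On
the real axis off \(\supp\mu\), we have \(z_s'=1-s^2F\) and \(F''>0\).

In Proposition~\ref{prop:resolvent}, no linearization and no lower bound on
\(|w|\) are needed. Take \(G=(w-A_0)^{-1}\), \(\mathbf N=W\), \(\Delta=I\) and
\(\cS_0[T]=m^{-1}(\tr T)I\). Then
\[
 \cS[T]-\cS_0[T]=m^{-1}(T^T-\diag T),\qquad
 \cS_0[G^*G]=F^{(m)}(w)I,\qquad
 \mathbf L=z_s^{(m)}(w)-A(s).
\]
The rest of that proof is unchanged.

In Proposition~\ref{prop:moments}, use Pastur's theorem \cite{pastur}: the
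limiting law of \(A(\sigma)\) satisfies
\(g_\sigma(z)=g(z-\sigma^2g_\sigma(z))\). This gives
\(g_\sigma\circ z_\sigma=g\) near infinity.

The remaining proofs apply with the interior of the rectangle in place of
\(\{|w|<r\}\) and with its other real point, \(-5K\), in place of \(-r\). The
origin and the measure \(\delta_0\) no longer play a special role.
\end{proof}

\section{Relation to the BBP transition and to earlier work}

We evaluate \eqref{eq:sigma} for the null-space projector in three regimes,
each under Assumption~\ref{as:limit}. Let \(\theta\) be the limit of the
smallest nonzero singular value of \(M\), so that \((a,b)=(0,\theta^2)\).

\emph{Fixed rank.} If the rank is fixed and the singular values converge, then
\(\mu=\delta_0\), \(F(r)=\sqrt c/r\), and \(b\) is a spike. Hence
\(\sigma_*=\theta/c^{1/4}=\sigma_{\rm BBP}\), the threshold of
\cite{bbp,bgn}. This is the limit considered in \cite{lcp}.

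\emph{Proportional rank.} Let
\(\mu=(1-\alpha)\delta_0+\alpha\delta_{\theta^2}\) with \(0<\alpha<1\), and
scale so that \(\theta=1\). Both endpoints are atoms, so
Assumption~\ref{as:edge} holds. For \(0<r<1\) we have \(V_1\ge c\alpha\),
\(V_0\ge c\) and \(r^2V_0\ge c(1-\alpha)\). Therefore
\[
 F(r)\ge c\alpha+\sqrt{c(1-c\alpha)}\ge\sqrt c+c\alpha(1-\sqrt c),
\]
and \(\sigma_*<\sigma_{\rm BBP}\). The radius does not tend to the BBP
threshold in this regime.

\emph{Small nullity.} Suppose that the nullity is \(o(m)\), which includes the
simple null space of \cite{lcp}. Then \(0\) is a spike and \(F\) is increasing
on \([0,b)\), so
\begin{equation}
 \sigma_*^{-2}=c\int\frac{d\mu(x)}x+
 \sqrt{c(1-c)\int\frac{d\mu(x)}{x^2}} .
\end{equation}
Here the limit depends on two inverse moments of the whole signal spectrum.

As an illustration only, the example in \cite{lcp} has \(m=6\), \(\tau=100\),
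rank one and \(\theta\approx1.041\). The radius reported there is \(1.244\),
against a BBP value of \(2.103\). Formula \eqref{eq:sigma} with \(c=0.06\) and
\(\alpha=1/6\) gives about \(1.46\).

The classical sufficient conditions for convergence compare the norm of the
perturbation with the gap \cite{kato}, as does the explicit series for singular
projectors in \cite{xia}. They bound the radius only from below. At fixed rank,
for example, the condition \(\sigma\|N\|<\theta/2\) reaches only
\(\theta/(2+2\sqrt c)\), which is a vanishing fraction of \(\sigma_*\) as
\(c\to0\).

The real separation threshold is not new. It is implicit in the description of
the limiting support by Dozier and Silverstein \cite{ds2}, and in the
separation condition of Vallet, Loubaton and Mestre \cite{vlm} for subspace
estimation. In the symmetric case it comes from Biane \cite{biane}. What is
added here is that this threshold is the convergence radius.

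For the symmetric model, the region \(|s|^2F(w)<1\) and the map
\(w+s^2g(w)\) appear in the work of Hall and Ho \cite{hallho} and of Zhong
\cite{zhong} on Brown measures. That work suggests that the phase of \(s\)
should not matter. Outliers under complex low-rank coupling were studied by
Rochet \cite{rochet} and by Dubach and Erd\H{o}s \cite{de}, and their results
point to the BBP value at fixed rank. Shapiro and Zarembo \cite{sz} studied the
distribution of level crossings in random pencils. The use of Vitali's theorem
to force complex singularities toward a real phase transition goes back to Yang
and Lee \cite{yanglee}.

\section{Conclusion}For i.i.d.\ noise with more than four moments, and under
Assumptions~\ref{as:limit} and~\ref{as:edge}, the SVD perturbation series
converges asymptotically up to the first noise level at which the retained
singular values meet the others, and no further. This holds at any signal rank.
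The lower bound comes from a moving contour on which the resolvent is
controlled by \(|s|\) alone. The upper bound comes from the fact that the
retained spectrum at a real noise level must be real.

We have not determined the fluctuations of \(\rho_q\) at proportional rank, or
whether exceptional points accumulate on the whole circle \(|s|=\sigma_*\) in
that regime. The case of correlated noise is also left open.

\end{document}
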